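# One-sided robustness of linear discriminant rules: the least gross-error sensitivity and the exact bias curve

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* B-robustness; Discriminant analysis; Influence function; Maximum bias; One-sided bias; Rate of convergence.

*AMS subject classifications:* Primary 62F35; secondary 62H30.

## ABSTRACT

For two normal populations with a common unknown covariance matrix, Croux and Dehon found the S-estimator that minimizes the largest increase in classification error due to an outlier. This paper solves their problem over all Fisher-consistent linear rules, when one knows which population is the more probable. The infimum is explicit and free of the dimension $p$. It improves on every S-estimator by a factor of at least $\sqrt p$, and it also lies below the value for projected medians. Affine equivariant rules approach it, but no differentiable rule attains it. For a contamination fraction $\varepsilon$, the unavoidable one-sided displacement of the cut-off is also determined: for all $\varepsilon<1$ with balanced training groups, and up to half the distance between the means in general. If the clean share of each group is bounded below, a single procedure respects this bound for all such $\varepsilon$ with prescribed confidence. In fixed dimension it converges on clean data at the rate $n^{-2/5}$, and no procedure with the same guarantee converges faster.

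## RÉSUMÉ

Pour deux populations normales de même covariance inconnue, dont on sait laquelle est la plus probable, nous calculons l'infimum de la sensibilité de l'erreur de classement parmi les règles linéaires convergentes au sens de Fisher. Il ne dépend pas de la dimension. Nous déterminons aussi le biais unilatéral inévitable du seuil, lorsque les groupes sont équilibrés ou que ce biais ne dépasse pas la demi-distance entre les moyennes. À dimension fixée, et si la part non contaminée de chaque groupe est minorée, la meilleure vitesse compatible avec cette borne est $n^{-2/5}$.

## 1. INTRODUCTION

Consider two populations $\wp_1,\wp_2$ with distributions $H_j=N(\mu_j,\Sigma)$ on $\mathbb R^p$, where $\mu_1\ne\mu_2$. A training observation is a couple $(x,j)$. The label $j$ has probability $p_j>0$, and given the label, $x$ follows $H_j$. We call the law $H$ of $(x,j)$ a *normal pair*. All its parameters are unknown.

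A linear rule $(l,k)$, with $l\neq0$, assigns a new individual $x$ to $\wp_1$ when $l^tx>k$. Fisher's rule takes
$$l=\lambda=\Sigma^{-1}(\mu_1-\mu_2),\qquad k=\lambda^t\bar\mu .$$
Here and below, a bar denotes the unweighted average over the two groups. Both error probabilities of Fisher's rule equal $\Phi(-\Delta/2)$, where $\Delta^2=\lambda^t\Sigma\lambda$. If new individuals come from $\wp_j$ with probability $\pi_j$, the total probability of misclassification is $\mathrm{TPM}=\pi_1\Pi_{12}+\pi_2\Pi_{21}$. Here $\Pi_{12}$ is the error probability in $\wp_1$ and $\Pi_{21}$ that in $\wp_2$.

Croux & Dehon (2001) estimated Fisher's rule by plugging in S-estimators. They measured robustness by the gross-error sensitivity
$$\gamma^*(H)=\sup_{x,j}IF\big((x,j),\mathrm{TPM},H\big),\tag{1}$$
and minimized it over S-estimators under a breakdown constraint. They put no absolute value in (1), because only an increase of the error is harmful. They also noted that this makes no difference for their rules, whose influence functions are odd about the group means.

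For general rules it does make a difference. Suppose that $\pi_1>\pi_2$; only this ordering needs to be known. We show that over all differentiable Fisher-consistent linear rules,
$$\inf\gamma^*(H)=\frac{(\pi_1-\pi_2)\,\phi(\Delta/2)}{2\sqrt{p_1p_2}}.\tag{2}$$
Write $p_{\min}$ and $p_{\max}$ for the smaller and the larger of $p_1,p_2$. Every S-estimator exceeds (2) by a factor of at least $(p\,p_{\max}/p_{\min})^{1/2}$. The dependence on $p$ can be avoided by using univariate estimators on projected data, as in the projection pursuit rules of Pires & Branco (2010). But even the median, the most B-robust location estimator (Rousseeuw 1982), exceeds (2) by the factor $\{\pi p_{\max}/(2p_{\min})\}^{1/2}$.

The classical lower bounds on contamination bias (Huber 1964; He & Simpson 1993) are two-sided, so they do not apply here. One-sided bias and one-sidedly bounded influence functions were studied by Ruckdeschel (2005), in the framework of Rieder (1994). The idea of clipping on one side is therefore not new. What produces (2) is the unknown scale, through the familiar fact that a normal law is a contaminated version of any narrower normal law. Related difficulties arise for confidence intervals when $\varepsilon$ is unknown. Luo & Gao (2024) showed that their length on clean data is of order $(\log n)^{-1/2}$ even when the variance is known; see also Wang, Chai & Gao (2026), who consider an unknown variance as well. To our knowledge, the constant (2), the bias curve of Section 3 and the rate of Section 5 have not been obtained before. We keep the target rule of Croux & Dehon throughout. For the Bayes rule, or when $\pi_1=\pi_2$, the first-order influence vanishes and the problem is a different one (Croux, Filzmoser & Joossens 2008).

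Section 2 reduces the problem to the displacement of the cut-off. Section 3 gives a lower bound for that displacement under a fixed amount of contamination. In Section 4 we prove (2) and find the smallest variance at each level of sensitivity. Section 5 attains the bound of Section 3 from a sample and determines the price of doing so. Section 6 concludes, and the proofs are in the Appendix.

## 2. INFLUENCE FUNCTION FOR THE CUT-OFF

The *offset* and the *separation* of a rule $(l,k)$ at $H$ are
$$\beta=\frac{k-l^t\bar\mu}{\sqrt{l^t\Sigma l}},\qquad D=\frac{l^t(\mu_1-\mu_2)}{\sqrt{l^t\Sigma l}}\le\Delta .$$
They determine the two errors:
$$\Pi_{12}=\Phi(\beta-D/2),\qquad \Pi_{21}=\Phi(-\beta-D/2).\tag{3}$$
Fisher's rule has $\beta=0$ and $D=\Delta$. With $\omega=(\pi_1-\pi_2)\phi(\Delta/2)>0$, it follows that
$$\mathrm{TPM}=\Phi(-\Delta/2)+\omega\beta+O(\beta^2+\Delta-D).\tag{4}$$
Since $\lambda$ maximizes $D$, the loss $\Delta-D$ is quadratic in the error of the direction. To first order, only a positive offset does harm.

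A rule functional maps laws $G$ on $\mathbb R^p\times\{1,2\}$ to linear rules. It is *Fisher consistent* if it returns Fisher's rule, up to a positive factor, at every normal pair. We write $\beta(G)$ and $D(G)$ for the offset and separation, evaluated at $H$, of the rule trained on $G$. Contamination means $G=(1-\varepsilon)H+\varepsilon Q$, where $Q$ is an arbitrary law for $(x,j)$.

We call a Fisher-consistent functional *differentiable* at $H$ if there is a bounded function $\chi(x,j)=\chi_j(x)$, with $\int\chi\,dH=0$, such that
$$\beta(G_t)=t\int\chi\,d\nu+o(t),\qquad D(G_t)=\Delta+o(t)$$
whenever $G_t=H+t\nu+o(t)$ in the total variation norm $\|\cdot\|$. Taking $Q$ to be a point mass shows that the influence function of TPM is $\omega\chi$. Hence $\gamma^*(H)=\omega\sup\chi$.

Let $E_j$ denote expectation under $H_j$. In group $j$, put $Y=\lambda^t(X-\mu_j)/\Delta$, which is standard normal.

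**Lemma 1.** *If a Fisher-consistent functional is differentiable at $H$, then*
$$E_j\chi_j=0,\quad p_jE_j(\chi_jY)=\tfrac12\quad(j=1,2),\qquad \sum_jp_jE_j\{\chi_j(Y^2-1)\}=0.\tag{5}$$

The middle condition gives $\sup|\chi|\ge\sqrt{\pi/2}/(2p_{\min})$, with equality for the influence function of the projected medians. This is a lower bound for $\sup\chi$ as well whenever the $\chi_j$ are odd about the means.

A plug-in rule with location functional $T$ has $\chi_j(x)=\lambda^tIF(x,T,H_j)/(2p_j\Delta)$. The factor $1/p_j$, which is absent from the formulas of Croux & Dehon, appears because $\varepsilon$ is a fraction of the whole training sample. Their optimality result shows that every S-estimator has
$$\sup\chi\ \ge\ \frac{1}{2p_{\min}}\,\frac{\sqrt2\,\Gamma(p/2+1)}{\Gamma\{(p+1)/2\}}\ \ge\ \frac{\sqrt p}{2p_{\min}} .$$

## 3. A LOWER BOUND FOR ALL FISHER-CONSISTENT RULES

For a probability vector $q=(q_1,q_2)$ with positive entries, define
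$$u_j(q)=\frac{\sqrt{q_1q_2}}{q_j},\qquad\text{so that}\qquad \bar u(q)=\frac1{2\sqrt{q_1q_2}} .$$
Put $\gamma_0=1/(2\sqrt{p_1p_2})$. For weights $w_1,w_2>0$ with $w_1+w_2\le1$, let $W(z)=\sum_jw_je^{z_j^2/2}$ and
$$b(w)=\max\Big\{\bar z\,\sqrt{W(z)^{-2}-1}\;:\ z\in\mathbb R^2,\ W(z)\le1\Big\}.\tag{6}$$
We write $b_H(\varepsilon)$ for $b(w)$ when $w_j=(1-\varepsilon)p_j$.

**Lemma 2.** *Let $\varepsilon=1-w_1-w_2>0$.*

*(i) There are a unique $s>1$ and a unique probability vector $q$ such that, with $\tau=1-s^{-2}$,*
$$w_j=q_j\,s^{-1}\exp\{-\tau u_j(q)^2/2\}\qquad(j=1,2).\tag{7}$$
*Moreover, $b(w)=(s-s^{-1})\,\bar u(q)$. If $w_1\le w_2$, then $u_1(q)\ge u_2(q)$.*

*(ii) We have $b(w)\ge\varepsilon$. If $r\ge0$ and $e^r(w_1+w_2)\le1$, then $b(e^rw)\le e^{-r}b(w)$.*

*(iii) As $\varepsilon\downarrow0$, $b_H(\varepsilon)=\gamma_0\varepsilon+O(\varepsilon^2)$.*

The next result requires neither smoothness nor equivariance of the rule.

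**Theorem 1.** *Let $H$ be a normal pair and $0<\varepsilon<1$. Suppose that $p_1\le p_2$ or that $b_H(\varepsilon)\le\Delta/2$. Then there is a law $G=(1-\varepsilon)H+\varepsilon Q$ at which every Fisher-consistent functional has*
$$\beta(G)=b_H(\varepsilon),\qquad D(G)=\Delta .$$

The least favourable $G$ is itself a normal pair. It is wider than $H$ in the discriminant direction, and both its means are shifted to the same side. The condition $b_H(\varepsilon)\le\Delta/2$ says that the resulting error $\Pi_{12}$ has not yet passed $1/2$.

For balanced groups, symmetry gives $q=(1/2,1/2)$, and the curve becomes
$$b_H(\varepsilon)=s-\frac1s,\qquad\text{where}\quad s\,\exp\Big(\frac{1-s^{-2}}2\Big)=\frac1{1-\varepsilon}.$$
Table 1 compares it with Huber's two-sided minimax bias for location, $\Phi^{-1}[1/\{2(1-\varepsilon)\}]$. The latter is the offset of the midpoint of the projected medians when distant outliers, all on one side, are shared equally between the groups.

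Table 1: The one-sided bound for $p_1=p_2$, and the bias of the median.

| $\varepsilon$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 |
|---|---|---|---|---|---|
| $b_H(\varepsilon)$ | 0.108 | 0.237 | 0.393 | 0.589 | 0.848 |
| Median | 0.140 | 0.319 | 0.566 | 0.967 | $\infty$ |

The next two sections show that the smaller curve is the correct one.

## 4. THE LEAST GROSS-ERROR SENSITIVITY

We first solve the one-sided analogue of Hampel's variational problem (Hampel, Ronchetti, Rousseeuw & Stahel 1986).

**Proposition 1.** *Consider the square integrable functions $\chi$ that satisfy (5).*

*(i) Each of them has $\sup\chi>\gamma_0$.*

*(ii) For $\gamma>\gamma_0$, the variance $\int\chi^2dH$ has an almost everywhere unique minimizer under the restriction $\chi\le\gamma$. It depends on $x$ only through $y=\lambda^t(x-\mu_j)/\Delta$, and equals*
$$\chi_j(y)=\gamma\big\{1-(\theta_{j0}+\theta_{j1}y-\theta_2y^2)_+\big\}.\tag{8}$$
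*Here $\theta_2>0$, and the five coefficients are continuous functions of $(p_1,\gamma)$.*

*(iii) With $\xi=1-\gamma_0^2/\gamma^2$ and $u_j=u_j(p_1,p_2)$, the minimal variance $V(\gamma)$ satisfies*
$$\frac1{3\sqrt\xi}\ \le\ 1+\frac{V(\gamma)}{\gamma^2}\ \le\ \frac1{\sqrt\xi}\sum_jp_je^{u_j^2/2}.$$

Thus $V(\gamma)$ has exact order $(\gamma-\gamma_0)^{-1/2}$ near the bound. The optimal function is neither odd nor redescending. It is a positive constant with one parabolic dip in each group.

To realize (8), we correct the cut-off of an initial estimator $(T_1,T_2,C)$ of $(\mu_1,\mu_2,\Sigma)$. We require the following.

**(S)** The initial estimator is affine equivariant and Fisher consistent. At each normal pair $H$, its error is $O(\|G-H\|)$ as $G\to H$, and is $O_P(n^{-1/2})$ for a sample of size $n$ from $H$.

The groupwise Biweight S-estimators with pooled scatter satisfy (S). Indeed, they are continuous and root-$n$ consistent at the normal model, and they solve bounded estimating equations whose derivative is nonsingular there (Davies 1987; Lopuhaä 1989).

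Fix $\eta>0$ and let $q$ be the vector of label probabilities under $G$. Let $\chi^q$ be the function (8) for the proportions $q$ and the level $(1+\eta)\bar u(q)$. Wherever the initial estimator exists and $T_1\neq T_2$, define
$$l=\frac{C^{-1}(T_1-T_2)}{\sqrt{(T_1-T_2)^tC^{-1}(T_1-T_2)}},\qquad k=l^t\bar T+\int\chi^q_j\{l^t(x-T_j)\}\,dG(x,j).\tag{9}$$
As long as $q_1$ stays away from 0 and 1, the integral is bounded. It therefore cannot cause a breakdown of its own.

**Theorem 2.** *Let $\pi_1>\pi_2$ and let $H$ be any normal pair.*

*(i) Every Fisher-consistent functional satisfies*
$$\sup_Q\mathrm{TPM}\ \ge\ \Phi(-\Delta/2)+\omega\gamma_0\varepsilon+O(\varepsilon^2).$$
*If it is differentiable at $H$, then $\gamma^*(H)>\omega\gamma_0$.*

*(ii) Under (S), the functional (9) is affine equivariant, Fisher consistent and differentiable at $H$. Its offset has the influence function (8) with $\gamma=(1+\eta)\gamma_0$. Moreover, $\gamma^*(H)=\omega\gamma$ and*
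$$\sup_Q\mathrm{TPM}\ \le\ \Phi(-\Delta/2)+\omega\gamma\varepsilon+O(\varepsilon^2).$$
*For samples from $H$, $\sqrt n\,\beta$ converges in law to $N(0,V(\gamma))$.*

Letting $\eta\downarrow0$ gives (2). By Proposition 1, the rules (9) also have the smallest variance $\int\chi^2dH$ among differentiable rules of the same sensitivity.

## 5. ATTAINING THE WHOLE CURVE FROM A SAMPLE

Theorem 2 concerns small $\varepsilon$ and leaves a factor $1+\eta$. We now remove both restrictions.

Fix $0<\alpha<1/2$ and $0<w_0<1/2$. Call a sequence of sample-based rules *protected* if
$$P\{\beta\le b_H(\varepsilon)\}\ge1-\alpha\tag{10}$$
for samples of every size $n\ge2$ from every law $(1-\varepsilon)H+\varepsilon Q$ with $(1-\varepsilon)p_{\min}\ge w_0$. The rule is not told $\varepsilon$. We allow $k=-\infty$, which assigns everything to $\wp_1$. That choice is trivially protected, so the question is how fast a protected rule can approach Fisher's rule on clean data.

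Our construction inverts a family of tests, as do Luo & Gao (2024). It then takes a lower envelope over the models that are not rejected, in the spirit of Donoho (1988) and Horowitz & Manski (1995).

Use the first $\lfloor n/2\rfloor$ observations to compute an initial estimator satisfying (S), the direction $l$ of (9) and the label frequencies $\hat q$. Put $t_j=l^tT_j-u_j(\hat q)$. If these quantities do not exist, give them arbitrary values with $l\ne0$.

Let $N$ be the number of remaining observations, and put $h=N^{-1/5}$. For a bounded interval $I$, let $F_j(I)$ be the fraction of these $N$ observations that have label $j$ and $l^tx\in I$. Let $r_j(I)=\sup_{y\in I}|y-t_j|$.

A *candidate* is a couple of measures $K_j=w_jN(m_j,\sigma^2)$ on the line, with $w_j\ge w_0$ and $w_1+w_2\le1$. It represents a possible clean part of the projected data. We accept it if, for both $j$ and all $I$,
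$$K_j(I)\le F_j(I)+\frac7{\sqrt\alpha}\,h^2\min\big[1,\max\{h,r_j(I)/\sigma\}\big].\tag{11}$$
The cut-off is
$$k=\min\Big[\,l^t\bar T,\ \inf_{\text{accepted}}\{\bar m+\sigma b(w)\}\Big].\tag{12}$$

**Theorem 3.** *Let $p$, $\alpha$ and $w_0$ be fixed.*

*(i) The rule (12) is protected. For samples from any normal pair, it has $\beta=O_P(n^{-2/5})$ and $\Delta-D=O_P(n^{-1})$.*

*(ii) For each normal pair $H$ with $p_{\min}>w_0$, there is a $c>0$ such that, for all large $n$, every protected rule satisfies*
$$P_H\big(|\beta|+\Delta-D\ \ge\ c\,n^{-2/5}\big)\ge1-2\alpha .$$

By (3), $n^{-2/5}$ is then also the best rate at which the couple $(\Pi_{12},\Pi_{21})$ of a protected rule can approach that of Fisher's rule.

This is the rate for estimating a twice differentiable density at a point, and the proof shows why it appears. A least favourable clean component touches the observed density of group $j$ at $u_j$ standard deviations below its mean. For a given observed law, these two points do not depend on $\varepsilon$. For balanced groups they are inflection points of the two densities. Since the test (11) needs high resolution only there, protection against all $\varepsilon$ at once costs no logarithmic factor.

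## 6. CONCLUSION

The criterion of Croux & Dehon can be lowered from the S-estimator optimum to the value (2), and no further. Any larger value is compatible with root-$n$ consistency. The bound itself is the initial slope of an explicit bias curve, and guaranteeing that curve leads to the rate $n^{-2/5}$.

The gain has three limitations. First, one must know which error matters more. Without that knowledge, the two-sided bound of Section 2 applies. Second, the function (8) is not odd, so the consistency of (9) relies on normality and not merely on symmetry. Third, the guarantee (10) concerns the offset. It gives $\Pi_{12}\le\Phi\{b_H(\varepsilon)-D/2\}$, where $D$ is the separation achieved by the initial direction. We make no claim about $D$ or $\Pi_{21}$ under heavy contamination.

## APPENDIX

We use the following identity several times. For $0<\sigma<1$, $\tau=1-\sigma^2$ and real $v$, completing the square gives
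$$\frac{\sigma^{-1}\phi\{(y+\tau v)/\sigma\}}{\phi(y)}=\frac1\sigma\exp\Big\{\frac{\tau v^2}2-\frac{\tau(y+v)^2}{2\sigma^2}\Big\}.\tag{13}$$
We also write $\mathbf e=(\mu_1-\mu_2)/\Delta$.

*Proof of Lemma 1:* Apply differentiability along three kinds of paths of normal pairs. Along each of them, Fisher's direction remains that of $\lambda$.

Changing $p_1$ leaves $\beta=0$. Hence $E_1\chi_1=E_2\chi_2$, and both vanish because $\int\chi\,dH=0$. Replacing $\mu_j$ by $\mu_j+t\mathbf e$ gives $\beta=t/2$, and the score is $Y$ in group $j$ and zero in the other group. Replacing $\Sigma$ by $\Sigma+2t\,\mathbf e\mathbf e^t$ leaves $\beta=0$, and the score is $Y^2-1$ in both groups. ∎

*Proof of Lemma 2:* Take $z_1=z_2=\{-\log(1-\varepsilon)\}^{1/2}$ in (6). Then $\bar z^2\ge\varepsilon$ and $W^{-2}-1=\varepsilon/(1-\varepsilon)$, so $b(w)\ge\varepsilon$. The inequality $e^{-2r}W^{-2}-1\le e^{-2r}(W^{-2}-1)$ gives the rest of (ii).

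The maximum in (6) is therefore attained in the open convex set $\{\bar z>0,\ W<1\}$. On this set the logarithm of the objective is
$$\log\bar z+\tfrac12\log\big(e^{-2\log W(z)}-1\big).$$
The function $\log W$ is strictly convex, and $t\mapsto\log(e^{-2t}-1)$ is concave and strictly decreasing for $t<0$. Hence the logarithm of the objective is strictly concave, and the maximizer is its only stationary point.

Put $s=1/W(z)$, $q_j=sw_je^{z_j^2/2}$ and $\tau=1-s^{-2}$. Stationarity reads $q_jz_j(z_1+z_2)=\tau$ for $j=1,2$, which is equivalent to $z_j=\sqrt\tau\,u_j(q)$. Stationary points thus correspond one to one to solutions of (7). The maximal value is $s\tau\bar u(q)=(s-s^{-1})\bar u(q)$. If $w_1\le w_2$ and $z_1<z_2$, exchanging $z_1$ and $z_2$ would not increase $W$, contrary to uniqueness. This proves (i).

For (iii), the constraint $W\le1$ gives $z_j^2=O(\varepsilon)$, and $s\le1/(1-\varepsilon)$. So $\tau=O(\varepsilon)$ and $q_j=p_j+O(\varepsilon)$. Sum (7) over $j$ and use $\sum_jq_ju_j(q)^2=1$ to get $\varepsilon=\tau+O(\tau^2)$. The expansion follows from (i). ∎

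*Proof of Theorem 1:* Take $(s,q)$ from Lemma 2 for $w_j=(1-\varepsilon)p_j$, and write $u_j=u_j(q)$. Let $G$ be the normal pair with label probabilities $q_j$, means $\mu_j+s\tau u_j\mathbf e$ and covariance matrix $\Sigma+(s^2-1)\mathbf e\mathbf e^t$.

In group $j$, the variable $y=Y/s-\tau u_j$ is $N(0,1)$ under $G$ and $N(-\tau u_j,s^{-2})$ under $H$. Given $y$ and $j$, the law of $x$ is the same in both cases. By (7) and (13),
$$(1-\varepsilon)\frac{dH}{dG}(x,j)=\exp\{-(s^2-1)(y+u_j)^2/2\}\le1.\tag{14}$$
Thus $Q=\{G-(1-\varepsilon)H\}/\varepsilon$ is a probability measure.

The means of $G$ differ by $\{\Delta+s\tau(u_1-u_2)\}\mathbf e$. The coefficient is positive if $p_1\le p_2$, by Lemma 2(i). It is also positive if $\Delta\ge2b_H(\varepsilon)=s\tau(u_1+u_2)$. Fisher's direction for $G$ is then a positive multiple of $\lambda$, so $D(G)=\Delta$. Its hyperplane passes through $\bar\mu+s\tau\bar u\,\mathbf e$, so $\beta(G)=s\tau\bar u=b_H(\varepsilon)$. ∎

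*Proof of Proposition 1:* Suppose that $\chi\le\gamma<\infty$. Then $\gamma>0$, because $\chi$ is centred and not zero. Put $f_j=1-\chi_j/\gamma\ge0$ and $a_j=-1/(2\gamma p_j)$. Conditions (5) become
$$E_jf_j=1,\qquad E_j(f_jY)=a_j,\qquad\sum_jp_jE_j(f_jY^2)=1.\tag{15}$$
So $f_j\,dH_j$ is a probability measure, under which $Y$ has mean $a_j$ and some variance $\xi_j>0$. Since $\sum_jp_ja_j^2=\gamma_0^2/\gamma^2$, we obtain
$$\sum_jp_j\xi_j=1-\gamma_0^2/\gamma^2=\xi.\tag{16}$$
This proves (i).

For (ii), note that $\int\chi^2dH=\gamma^2(\int f^2dH-1)$. Let $f_j^0(y)$ be the density of $N(a_j,\xi)$ with respect to $N(0,1)$. It is positive and bounded, and it satisfies (15). With $P_j(y)=\theta_{j0}+\theta_{j1}y-\theta_2y^2$, consider
$$J(\theta)=\int\big(\tfrac12P_+^2-Pf^0\big)\,dH\ \ge\ \int|P|f^0\,dH-2\int(f^0)^2dH .$$
The function $J$ is continuously differentiable and coercive on $\mathbb R^5$, so it has a minimizer. The vanishing of the gradient there says exactly that $f=P_+$ satisfies (15). For any other nonnegative solution $\tilde f$ of (15),
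$$\int\tilde ff\,dH\ge\int\tilde fP\,dH=\int fP\,dH=\int f^2dH .$$
Hence $\int\tilde f^2dH\ge\int f^2dH+\int(\tilde f-f)^2dH$, which gives optimality and uniqueness.

Each $f_j$ is positive on an interval, so $\theta$ is unique too. The function $J$ is jointly continuous in $(\theta,p_1,\gamma)$, and its coercivity is locally uniform in $(p_1,\gamma)$. Its unique minimizer is therefore continuous.

Integrating by parts twice, we find
$$0=\sum_jp_jE_j\{f_j(Y^2-1)\}=\sum_jp_j\Big\{-2\theta_2H_j(f_j>0)+\sum_y|P_j'(y)|\phi(y)\Big\},$$
where the inner sum is over the simple roots of $P_j$. If $\theta_2\le0$, every term must vanish. This forces $\theta_2=\theta_{j1}=0$, which contradicts $a_j\ne0$. So $\theta_2>0$.

For (iii), identity (13) gives $\sup f_j^0=\xi^{-1/2}e^{u_j^2/2}$. The upper bound follows from $E_j(f_j^0)^2\le\sup f^0_j$. By the inequalities of Chebyshev and Cauchy–Schwarz,
$$\Big(\frac34\Big)^2\le\Big[E_j\big\{f_j\,1(|Y-a_j|\le2\sqrt{\xi_j})\big\}\Big]^2\le\frac{4\sqrt{\xi_j}}{\sqrt{2\pi}}\,E_jf_j^2 .$$
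Thus $E_jf_j^2\ge1/(3\sqrt{\xi_j})$. Jensen's inequality and (16) give the lower bound. ∎

*Proof of Theorem 2:* The first claim in (i) follows from Theorem 1, which applies for small $\varepsilon$, together with Lemma 2(iii) and (4). The second follows from Lemma 1 and Proposition 1(i).

In (ii), equivariance is immediate, and Fisher consistency follows from the first condition in (5). Let $\rho$ be the total error of $(T_1,T_2,C,q)$, and write $\hat\chi(x,j)=\chi_j^q\{l^t(x-T_j)\}$. For small $\rho$, these functions are uniformly bounded. They converge pointwise to $\chi$ as $\rho\to0$, by Proposition 1(ii).

Under $H_j$, the variable $l^t(X-T_j)$ is $N(d_j,\sigma^2)$, with $d_j=l^t(\mu_j-T_j)=O(\rho)$ and $\sigma=(l^t\Sigma l)^{1/2}=1+O(\rho)$. Expand this density about $N(0,1)$, and use (5) for the proportions $q$. With $Z$ standard normal,
$$\int\hat\chi\,dH=\sum_jp_j\Big[\frac{d_j}{2q_j}+(\sigma-1)E\{\chi_j^q(Z)(Z^2-1)\}\Big]+O(\rho^2)=\bar d+O(\rho^2).$$
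Since $l^t\bar T+\bar d=l^t\bar\mu$, it follows that
$$\sigma\beta(G)=\int\hat\chi\,d(G-H)+O(\rho^2),\qquad D(G)=\Delta-O(\rho^2).\tag{17}$$

If $G_t=H+t\nu+o(t)$, then $\rho=O(t)$, and dominated convergence in (17) proves differentiability. As $\theta_2>0$, we have $\sup\chi=\gamma$.

If $G=(1-\varepsilon)H+\varepsilon Q$, then $\rho=O(\varepsilon)$ and $\hat\chi\le\gamma+O(\varepsilon)$, uniformly in $Q$. Also $\int\hat\chi\,dH=O(\varepsilon)$. So (17) gives $|\beta|=O(\varepsilon)$ and $\beta\le\gamma\varepsilon+O(\varepsilon^2)$. Now apply (4).

Finally, let $G$ be the empirical law of a sample from $H$, so that $\rho=O_P(n^{-1/2})$. A uniformly bounded family of positive parts of quadratic polynomials is a Vapnik–Chervonenkis class, hence a Donsker class. By asymptotic equicontinuity (van der Vaart 1998, Lemma 19.24), replacing $\hat\chi$ by $\chi$ in (17) changes the integral by $o_P(n^{-1/2})$. The central limit theorem completes the proof. ∎

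Theorem 3 needs two more lemmas.

**Lemma 3.** *Consider $N$ independent and identically distributed points on the line, each marked 1, marked 2 or unmarked. Suppose that a point is marked $j$ and falls in $I$ with probability $K_j(I)$, where $K_j=w_jN(m_j,\sigma^2)$. Let $F_j^\circ(I)$ be the corresponding relative frequency, and let $t_1,t_2$ be fixed. Then, with probability at least $1-12/B^2$,*
$$|F_j^\circ(I)-K_j(I)|\le2Bh^2\min[1,\max\{h,r_j(I)/\sigma\}]\quad\text{for all }j\text{ and }I.$$

*Proof:* Let $U$ be the empirical distribution function of $N$ uniform variables. Then $\{U(x)-x\}/(1-x)$ is a martingale and $U(x)/x-1$ is a reverse martingale (Shorack & Wellner 1986). At $x=h/2$, their variances are at most $h/N=h^6$ and $2/(Nh)=2h^4$. Apply Kolmogorov's maximal inequality to the first on $[0,h/2]$ and to the second on $[h/2,1]$. With probability at least $1-3/B^2$,
$$|U(x)-x|\le Bh^2\max(h,x)\qquad(0\le x\le1).$$
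By the quantile transformation, this applies to each of the four nested families $[t_j,t_j+\sigma z]$ and $[t_j-\sigma z,t_j]$, $z\ge0$. Here $x$ is the $K_j$-mass of the interval, which is at most $\min(1,z)$. The deviation on any $I$ is a sum or difference of two such deviations, or of their one-sided limits. ∎

**Lemma 4.** *Fix $q$, $w_0$ and $A>0$. Put $u_j=u_j(q)$ and $G_j=q_jN(0,1)$. There is a constant $C$ such that the following holds for all small $h$. If $|t_j+u_j|\le h$ for $j=1,2$, and a candidate satisfies*
$$K_j(I)\le G_j(I)+Ah^2\min\big[1,(1+\sigma^{-1})\{h+r_j(I)\}\big]\quad\text{for all }j\text{ and }I,\tag{18}$$
*then $\bar m+\sigma b(w)\ge-Ch^2$.*

*Proof:* Positive constants $c,C$ depend only on $q,w_0,A$ and may change from line to line. Put $d_j=-m_j$, $\varepsilon=1-w_1-w_2$ and $\tau=1-\sigma^2$. We must show that $\bar d\le\sigma b(w)+Ch^2$.

*Step 1: a crude bound on the parameters.* By (18), $K_j(I)\le G_j(I)+Ah^2$. By monotone limits, this also holds for unbounded intervals. The choice $I=[m_j-\sigma,m_j+\sigma]$ shows that $\sigma\ge c$. Applying the bound to two half-lines shows that $K_j$ puts mass at least $w_0/2$ on a fixed bounded interval. Hence $\sigma\le C$ and $|d_j|\le C$.

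The logarithm of the density ratio $dK_j/dG_j$ is
$$L_j(y)=L_j(0)-(d_jy+\tau y^2/2)/\sigma^2 .$$
It is positive on at most two intervals. The $L^1$ distances between the densities of $K_j$ and $G_j$ therefore sum to at most $\varepsilon+8Ah^2$.

The map from $(w_j,m_j,\sigma)$ to the density of $K_j$ is injective and continuously differentiable into $L^1$, with linearly independent partial derivatives. Since the parameters lie in a compact set, we obtain
$$|d_j|+|\tau|+|L_j(0)|\le C(\varepsilon+h^2).\tag{19}$$
The lemma follows if $\varepsilon\le C_1h^2$, for any fixed $C_1$. So assume that $\varepsilon>C_1h^2$, where $C_1\ge1$ will be chosen large. We may also assume that $\bar d>\sigma b(w)$. Then $\bar d\ge c\varepsilon$, by Lemma 2(ii).

*Step 2: the candidate is narrower than $G$.* Choose $j$ with $d_j\ge c\varepsilon$, and apply (18) to $I=[-M-1,-M]$. The minimum of $L_j$ on $I$ is at most $Ah^2/G_j(I)$. By (19), some $t\in[M,M+1]$ therefore satisfies
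$$d_jt-\tau t^2/2\le C\varepsilon+C_Mh^2,$$
where $C$ does not depend on $M$. Fix $M$ with $cM\ge C+2$, and require $C_1\ge C_M$. Then $\tau\ge2\varepsilon/(M+1)^2$. In view of (19), the vector $v$ with entries $v_j=d_j/\tau$ is bounded, and $\bar v>0$. These bounds remain valid if $C_1$ is increased.

*Step 3: the height of the density ratio.* By (13),
$$L_j(y)=R_j-\frac{\tau(y+v_j)^2}{2\sigma^2},\qquad\text{where}\quad w_j=q_j\sigma\,e^{R_j-\tau v_j^2/2}.$$
Let $x=\|v-u\|$, $0<\vartheta\le1$ and $\delta=h+\vartheta x$. Apply (18) to $I=[-v_j-\delta,-v_j+\delta]$. Here $G_j(I)\ge c\delta$ and $h+r_j(I)\le3(h+x)\le3\delta/\vartheta$. Hence $\exp(R_j-C\tau\delta^2)\le1+Ch^2/\vartheta$, and
$$R:=\max(R_1,R_2,0)\le C\tau\vartheta^2x^2+Ch^2/\vartheta,\tag{20}$$
with $C$ independent of $\vartheta$.

*Step 4: a gain when $v$ differs from $u$.* For $\zeta\in\mathbb R^2$, define
$$\Psi(\zeta)=\frac2\tau\log\sum_jq_je^{\tau(\zeta_j^2-v_j^2)/2},\qquad S(\zeta)=\bar\zeta\sqrt{1-\Psi(\zeta)} .$$
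We have $\Psi(v)=0$. The first two derivatives of $\Psi$ are bounded on bounded sets, uniformly in $\tau\in(0,1)$ and in $v$. So on a ball of fixed radius about $v$, $|\Psi|\le1/4$ and $S$ has bounded second derivatives.

Also $S(v)=\bar v$, and the gradient $g$ of $S$ at $v$ has entries $g_j=\frac12-q_j\bar vv_j$. Since $q_j\bar uu_j=\frac12$,
$$\bar vv_j-\bar uu_j=-g_j/q_j .$$
Averaging over $j$ gives $|\bar v^2-\bar u^2|\le C\|g\|$. As $\bar v>0$, this implies $|\bar v-\bar u|\le C\|g\|$. The identity $\bar u(v_j-u_j)=(\bar u-\bar v)v_j-g_j/q_j$ then yields $x\le C\|g\|$. A step from $v$ by a small fixed multiple of $g$ therefore reaches a point $\zeta$ of the ball with
$$S(\zeta)\ge\bar v+cx^2.\tag{21}$$
In particular, $\bar\zeta>0$.

*Step 5: conclusion.* Use $z=\sqrt\tau\,\zeta$ in (6). We have $W(z)\le\sigma\exp\{R+\tau\Psi(\zeta)/2\}$, and so
$$\sigma^2\{W(z)^{-2}-1\}\ge e^{-2R-\tau\Psi(\zeta)}-1+\tau\ge\tau\{1-\Psi(\zeta)-2R/\tau\}.$$
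By (20) and Step 2, $R/\tau\le C\vartheta^2+C/(\vartheta C_1)$. If $R/\tau\le1/8$, then $z$ is admissible in (6), and (20) and (21) give
$$\sigma b(w)\ge\tau S(\zeta)-CR\ge\bar d+(c-C\vartheta^2)\tau x^2-Ch^2/\vartheta .$$
First choose $\vartheta$ so small that $C\vartheta^2\le\min(c,1/16)$. Then choose $C_1$ so large that $C/(\vartheta C_1)\le1/16$. The lemma follows. ∎

*Proof of Theorem 3(i):* Condition on the first part of the sample. Under $(1-\varepsilon)H+\varepsilon Q$, mark by its label each remaining observation that comes from $H$. The projections of the marked points follow the candidate with $w_j=(1-\varepsilon)p_j$, $m_j=l^t\mu_j$ and $\sigma^2=l^t\Sigma l$.

We have $F_j\ge F_j^\circ$. Take $B^2=12/\alpha$ in Lemma 3, so that $2B\le7/\sqrt\alpha$. This candidate is then accepted with probability at least $1-\alpha$. In that event, $k\le l^t\bar\mu+\sigma b_H(\varepsilon)$, which proves (10).

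Now let the sample come from $H$. The test (11) is unchanged by a common rescaling of the projections, the $t_j$ and the candidates. It is also unchanged by a separate translation in each group. Standardize in this way so that group $j$ has projected law $p_jN(0,1)$. The quantity $\bar m+\sigma b(w)$ then becomes the offset of the corresponding cut-off.

By (S), we now have $t_j=-u_j(p_1,p_2)+O_P(n^{-1/2})$. So $|t_j+u_j|\le h$ with probability tending to one. Apply Lemma 3 with all points marked. With probability at least $1-12/B^2$, every accepted candidate satisfies (18) with $q_j=p_j$ and $A=7/\sqrt\alpha+2B$. By Lemma 4, the infimum in (12) then has offset at least $-Ch^2$. The cut-off $l^t\bar T$ has offset $O_P(n^{-1/2})$. As $B$ is arbitrary, $\beta=O_P(n^{-2/5})$. Finally, $\Delta-D=O_P(n^{-1})$ by (S). ∎

*Proof of Theorem 3(ii):* Choose coordinates in which $\Sigma=I$ and $\bar\mu=0$, so that $\mathbf e$ is a unit vector. Put $u_j=u_j(p_1,p_2)$. Define $w$ by (7) with $q_j=p_j$, where $s>1$ is fixed and so close to 1 that $w_j>w_0$ and $\tau|u_1-u_2|<\Delta$. By Lemma 2, $b(w)=s\tau\bar u$.

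Let $H'$ be the normal pair with label probabilities proportional to $w_j$, means $\mu_j-\tau u_j\mathbf e$ and covariance matrix $I-\tau\mathbf e\mathbf e^t$. For small $r>0$, put $\varepsilon_r=1-e^r(w_1+w_2)$, which stays away from zero. As in (14), the density of $(1-\varepsilon_r)H'$ with respect to $H$ is
$$f_r(x,j)=\exp\{r-(s^2-1)(Y+u_j)^2/2\}.$$
The function $(f_r-1)_+$ is $O(r)$, and it vanishes outside a set of $H$-probability $O(\sqrt r)$. So its integral $\delta_r$ is $O(r^{3/2})$.

Let $Q_r$ have density $(1-f_r)_+/(\varepsilon_r+\delta_r)$ with respect to $H$. It is a probability measure. For $G_r=(1-\varepsilon_r)H'+\varepsilon_rQ_r$, we have
$$\frac{dG_r}{dH}-1=(f_r-1)_+-\frac{\delta_r}{\varepsilon_r+\delta_r}(1-f_r)_+ .$$
Hence $\int(dG_r/dH-1)^2dH\le Cr^{5/2}$. Take $r=c_1n^{-2/5}$. The probabilities of any event under $G_r^n$ and $H^n$ then differ by at most $\{\exp(Cc_1^{5/2})-1\}^{1/2}$. This is at most $\alpha$ if $c_1$ is small.

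Normalize the rule by $\|l\|=1$. Its offset at $H$ is $\beta=k$, and $l^t\mathbf e=D/\Delta$. Apply (10) to $H'$, $\varepsilon_r$ and $Q_r$, and use Lemma 2(ii). With probability at least $1-\alpha$ under $G_r^n$, hence at least $1-2\alpha$ under $H^n$, the offset at $H'$ satisfies
$$\frac{\beta+\tau\bar u\,D/\Delta}{\sqrt{1-\tau D^2/\Delta^2}}\ \le\ b(e^rw)\ \le\ e^{-r}s\tau\bar u .$$
The left side equals $s\tau\bar u$ at $(\beta,D)=(0,\Delta)$, and it is Lipschitz near that point. The inequality therefore forces $|\beta|+\Delta-D\ge c_2r$ for some $c_2>0$ and all small $r$. ∎
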